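# A Sharp Growth Condition for Asymptotically Optimal Selection of Well-conditioned Normal Regression Models

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how rich a given list of linear models may be before no selection procedure can match the best model, uniformly in the regression function. Suppose that the errors are normal, the regressors satisfy a sparse Riesz condition, the leverages vanish, and the list is closed under intersection. Then the oracle risk is asymptotically attainable if and only if the number of models grows by at most the factor $\sqrt{e/2}$ per additional regressor, up to subexponential terms. Under this condition, full cross-validation with a vanishing extra penalty attains both the oracle risk and the oracle loss. For orthogonal regressors the condition is also necessary for the loss. Without closure under intersection, there are lists on which an optimal procedure exists although cross-validation and all criteria with a fixed penalty fail.

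*AMS subject classifications:* Primary 62J05; secondary 62C20, 62B10.

*Key words:* Full cross-validation, model selection, asymptotic optimality, exponential model lists, Fano's inequality.

## 1 Introduction

Cross-validation (CV; Stone, 1974) deletes each observation in turn. Full cross-validation (FCV) replaces it by its fitted value. Droge (1996) found FCV to be the better estimate of the prediction error. Droge (1999) noted that this need not make it the better selector, and proved that it is asymptotically optimal under much the same conditions as Li (1987) had used for CV.

These conditions are only sufficient, and they exclude lists in which the number of competitive models grows exponentially with the dimension. Two questions therefore remain. For which lists does an asymptotically optimal procedure exist at all? And can any procedure be optimal on a list where cross-validation is not?

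We study both questions for normal errors and well-conditioned regressors with vanishing leverages, requiring optimality uniformly in the regression function. Most lists in use are closed under intersection. Examples are nested models, subsets of bounded size, unions of disjoint groups, hierarchical analysis of variance models and rooted subtrees. For such lists, Theorem 1 gives a counting condition that is necessary and sufficient for attaining the oracle risk. Its critical exponent is

$$\kappa=\tfrac12(1-\log 2),\qquad e^{\kappa}=\sqrt{e/2}=1.1658\ldots$$

If the list grows at a rate below $\kappa$, ordinary CV and FCV are optimal. At the rate $\kappa$, FCV is optimal after a vanishing increase of its penalty. Above it, no procedure is optimal. The positive statements hold for the realized loss as well. The negative one is proved for the realized loss when the regressors are orthogonal.

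For general lists the counting condition remains necessary, but cross-validation can be beaten. Theorem 2 gives a list on which a two-stage procedure is optimal, whereas every procedure that prefers the best fitting model of each dimension fails.

Section 2 defines the criteria and the notions of optimality. Section 3 contains the results and examples, and Section 4 discusses earlier work. The proofs are in the Appendix.

## 2 Cross-validation Criteria and Optimality

We observe

$$y=\mu+\sigma\xi,\qquad \mu=(f(x_1),\dots,f(x_n))^T,\qquad \xi\sim N(0,I_n),$$

with $f$ and $\sigma$ unknown. The regressors, evaluated at the design points, are vectors $g_1,\dots,g_p\in\mathbb R^n$, and $p$ may exceed $n$. A model is a subset $m$ of $\{1,\dots,p\}$, and $M$ is the list of competing models. All these objects may depend on $n$.

Let $P_m$ be the projection onto the span of $\{g_i:i\in m\}$, with diagonal elements $p_{ii}(m)$. Put

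$$d=\max_{m\in M}|m|,\qquad c=\max_{m\in M}\max_i p_{ii}(m).$$

The regressors within a model will be linearly independent. In units of $\sigma^2/n$, the loss and the risk of model $m$ are

$$L(m)=\sigma^{-2}\|P_my-\mu\|^2,\qquad R(m)=EL(m)=B(m)+|m|,$$

where $B(m)=\sigma^{-2}\|(I-P_m)\mu\|^2$.

Write $e_i(m)$ for the residuals and $RSS(m)$ for their sum of squares. Replace $y_i$ by $y_i-\frac\alpha2e_i(m)$, refit, and use the new fit to predict $y_i$. Averaging the squared errors gives

$$FCV_\alpha(m)=\frac1n\sum_{i=1}^n\Big(1+\frac\alpha2p_{ii}(m)\Big)^2e_i(m)^2 .$$

For $\alpha=2$ the substitute is the fitted value, so $FCV_2$ is FCV. The leave-one-out criterion is $CV(m)=n^{-1}\sum_i(1-p_{ii}(m))^{-2}e_i(m)^2$.

The classical optimality property of a procedure $\hat m\in M$ is

$$L(\hat m)\big/\min_{m\in M}L(m)\to1\quad\text{in probability}.\tag{1}$$

It is studied when the smallest risk diverges. We therefore fix a sequence $r=r_n\to\infty$, which may grow arbitrarily slowly, and put

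$$\rho_L(\hat m)=\frac{L(\hat m)+r}{\min_M L+r},\qquad \rho_R(\hat m)=\frac{R(\hat m)+r}{\min_M R+r}.$$

We call $\hat m$ *loss optimal* if $\rho_L(\hat m)\to1$ in probability, uniformly in $\mu\in\mathbb R^n$ and $\sigma>0$. We call it *risk optimal* if the same holds for $\rho_R$. Uniformity is needed to make the existence question meaningful, since for any one $\mu$ a procedure that ignores the data attains the smallest risk.

## 3 Asymptotic Optimality

We use the following conditions.

**(C1)** The regressors can be scaled so that, for some constant $K$, every fixed $C$ and all large $n$,
$$K^{-1}\sum_i\beta_i^2\le\Big\|\sum_i\beta_ig_i\Big\|^2\le\sum_i\beta_i^2$$
whenever at most $Cd$ of the $\beta_i$ are nonzero.

**(C2)** $c\to0$.

**(C3)** If $m,m'\in M$, then $m\cap m'\in M$.

For any set $a\subseteq\{1,\dots,p\}$ and integer $j\ge0$, count the models that use at most $j$ regressors outside $a$:

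$$N(a,j)=\#\{m\in M:|m\setminus a|\le j\}.$$

The growth condition with rate $\lambda\ge0$ is the following.

**(G$_\lambda$)** There is a sequence $\eta_n\to0$ such that, for all $a$ and $j$,
$$\log N(a,j)\le\lambda j+\eta_n(|a|+j+r).$$

**Theorem 1.** *Under (C1)–(C3) the following statements are equivalent.*

*(a) A risk optimal procedure exists, possibly randomized and using the value of $\sigma$.*

*(b) Condition (G$_\kappa$) holds.*

*(c) There is a sequence $\alpha_n\downarrow2$, depending only on the design, $M$ and $r$, for which the minimizer of $FCV_{\alpha_n}$ is both risk optimal and loss optimal.*

*If the regressors are orthogonal, these statements are also equivalent to the existence of a loss optimal procedure.*

Each direction holds in a stronger form. Put

$$\varphi(x)=\tfrac12(x-1-\log x),\qquad\text{so that }\kappa=\varphi(2).$$

**Proposition 1.** *Assume (C1), and let $M$ be any list. If a risk optimal procedure exists, then (G$_\kappa$) holds. For orthogonal regressors the same follows from the existence of a loss optimal procedure. The procedures may be randomized and may use $\sigma$.*

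**Proposition 2.** *Assume (C1)–(C3) and (G$_\lambda$). Fix $\alpha\ge2$ with $\varphi(\alpha)>\lambda$, and let $\tilde m$ minimize $FCV_\alpha$. Then, uniformly in $\mu$ and $\sigma$,*
$$\max\{\rho_L(\tilde m),\rho_R(\tilde m)\}\le\alpha-1+o_P(1),\qquad \frac{\min_ML+r}{\min_MR+r}=1+o_P(1).$$
*If $\lambda<\kappa$, the minimizers of FCV and of CV are both risk optimal and loss optimal.*

Without (C3), the existence of an optimal procedure no longer implies that cross-validation is one.

**Theorem 2.** *For every $Q>1$ there are lists of trigonometric regression models on an equispaced design, satisfying (C1) and (C2), and a sequence $r\to\infty$, with the following properties.*

*(a) An explicit procedure that does not use $\sigma$ is risk optimal and loss optimal. It satisfies (1) uniformly in $\mu$ and $\sigma$.*

*(b) At $\mu=0$, both $\rho_L$ and $\rho_R$ exceed $Q$ with probability tending to one for the minimizers of CV and of FCV.*

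*(c) No procedure of either of the following kinds is risk optimal or loss optimal:*

- *one that always selects a model with the smallest RSS among the models of its dimension;*
- *one that minimizes $RSS(m)+\hat\sigma^2\mathrm{pen}_n(m)$, where $\mathrm{pen}_n$ is any nonrandom function and $\hat\sigma^2\ge0$ is any statistic not depending on $m$.*

In the first kind of procedure the dimension may be chosen from the data in any way. On these lists it includes $FCV_{\alpha_n}$ for every sequence $\alpha_n\ge0$.

**Remarks on the assumptions.** Condition (C1) is a sparse Riesz condition as in Zhang and Huang (2008). It holds whenever the Gram matrix has a bounded condition number. Condition (C2) is that of Droge (1999).

The additive term $r$ is a convenient way to express the restriction $\min_MR\ge r$. By Proposition 2, the optimal procedures of Theorem 1(c) satisfy (1) under that restriction. Conversely, suppose that $p<n$ and that (1), or its analogue for $R$, holds uniformly over $\{\mu:\min_MR\ge r\}$. Add to $y$ a fixed vector of squared length $\sigma^2r$ orthogonal to all regressors. The resulting procedure is optimal in our sense for $\mu$ in the span of the regressors, and the proof of Proposition 1 uses no other $\mu$.

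**Example 1 (groups).** Divide the regressors into groups of size $h$, and let $M$ consist of all unions of at most $d/h$ groups. Assume (C1), (C2), $r\le d$ and $r=o(p)$. Then a risk optimal procedure exists if and only if

$$\liminf_{n\to\infty}\frac{h}{\log(p/r)}\ge\frac2{1-\log2}=6.517\ldots\tag{2}$$

If the inequality is strict, ordinary CV and FCV are optimal.

To verify this, note that (2) implies $h\to\infty$. At most $|a|/\sqrt h$ groups have $\sqrt h$ or more elements in $a$. A model counted by $N(a,j)$ contains at most $t=j/(h-\sqrt h)$ other groups, and these can be chosen in at most $(p/r)^t(1+r/p)^{p/h}$ ways. Hence

$$\log N(a,j)\le\frac{|a|}{\sqrt h}+\frac{j\log(p/r)}{h-\sqrt h}+\frac rh .$$

In the other direction, $j=h\lceil r/h\rceil$ gives

$$\log N(\emptyset,j)\ge\frac jh\log\frac pj\ge j\Big(\frac{\log(p/r)}h-\frac1r\Big).$$

Thus (2) is equivalent to (G$_\kappa$).

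When equality holds in (2), the extra penalty can be necessary. Take groups of sine–cosine pairs on an equispaced design, so that $p_{ii}(m)=|m|/n$. Let $d=h$ and $r=\sqrt h$, and let there be $\lceil h/P(\chi_h^2>2h+1)\rceil$ groups, with $h\to\infty$ so slowly that $p\le n/2$. Cramér's theorem gives equality in (2). At $\mu=0$, both CV and FCV prefer a group to the empty model if it lowers $RSS/\sigma^2$ by more than $2h+o_P(1)$. With probability tending to one some group does so, and then both ratios diverge.

**Example 2 (paths).** Place $h$ regressors, with $h$ fixed, at each node of a binary tree with $t\ge r$ levels. Let the models be the paths that start at the root. A path is determined by its last node meeting $a$, if there is one, and by the steps that follow. Hence $N(a,j)\le(|a|+1)2^{1+j/h}$, while $N(\emptyset,ht)\ge2^{t-1}$. We have $(\log2)/5<\kappa<(\log2)/4$. Under (C1) and (C2), CV and FCV are therefore optimal for $h\ge5$, and no procedure is risk optimal for $h\le4$.

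## 4 Related Work

For normal errors, Shibata (1981) proved optimality under the condition that $\sum_m\delta^{R(m)}\to0$ for every $0<\delta<1$. Li (1987) and Droge (1999) allow errors with finitely many moments and require $\sum_mR(m)^{-q}\to0$ for some $q$. Conditions of this type also underlie Shao (1997) and Flynn et al. (2013); see Arlot and Celisse (2010) and Ding et al. (2018) for surveys. Both conditions fail in Example 1 if $h$ is of order $\log p$, $d\ge2h$, and $\mu$ lies in the span of one group.

Birgé and Massart (2001, 2007) are the closest work on exponential lists. They construct penalties from the number of models per dimension and show that smaller penalties, including that of $C_p$, can overfit badly. On exponential lists their oracle inequalities have leading constants greater than one. For the list of all subsets, Donoho and Johnstone (1994) and Foster and George (1994) showed that a factor of order $\log p$ is unavoidable. We know of no published condition on a general given list that is both sufficient for leading constant one and necessary for every procedure.

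The constant $\kappa$ is the large deviation exponent of $P(\chi_j^2>2j)$, the probability that governs overfitting by AIC (Shibata, 1976). The function $\varphi$ also determines the threshold in the block shrinkage method of Cai (1999). Proposition 1 rests on a second meaning of $\kappa$. It is the Kullback–Leibler divergence of $N(0,2)$ from $N(0,1)$, which bounds the information supplied by a normal coefficient that is just worth including.

Lower bounds from randomly placed signals are standard in detection problems, for instance on trees (Arias-Castro et al., 2008). The pigeonhole step in Lemma 2 below is an energy increment argument like that of Frieze and Kannan (1999).

We have not proved necessity for loss optimality with correlated regressors. Nor do we characterize the lists without (C3) that admit an optimal procedure.

## Appendix: Proofs

We take $\sigma=1$, scale the regressors as in (C1), and take them orthonormal when they are orthogonal. In the latter case we write $z_i=g_i^Ty$ and $\theta_i=g_i^T\mu$, and $\zeta_i=z_i-\theta_i$. Let $m_*$ minimize $R$, and put $\Lambda=R(m_*)$. All order terms are uniform in $\mu$.

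We use four standard facts.

**(F1)** (Laurent and Massart, 2000, Lemma 1.) For weights $w_i\ge0$ and $x>0$,
$$P\Big\{\Big|\sum w_i(\xi_i^2-1)\Big|>2\|w\|_2\sqrt x+2\|w\|_\infty x\Big\}\le2e^{-x}.$$

**(F2)** For $0<x_0<1<x_1$ and $t\ge0$, Chernoff's bound gives
$$P\{\chi_j^2>x_1j+t\}\le e^{-\varphi(x_1)j-(1-1/x_1)t/2},\qquad P\{\chi_j^2<x_0j-t\}\le e^{-\varphi(x_0)j-(1/x_0-1)t/2}.$$
By Cramér's theorem, $j^{-1}\log P\{\chi_j^2>x_1j\}\to-\varphi(x_1)$.

**(F3)** (Fano's inequality for lists.) Let $m$ be uniform on a set of cardinality $e^H$, and let $y$ have law $\mathbb P_m$ given $m$. Suppose that a list of at most $e^{H'}$ candidates, computed from $y$ and independent randomization, contains $m$ with probability at least $1-\epsilon$. Then, for every law $\mathbb Q$,
$$(1-\epsilon)H\le\max_mKL(\mathbb P_m\|\mathbb Q)+H'+\log2 .$$

**(F4)** (Sauer, 1972.) A class of sets that shatters no set with more than $v$ elements has at most $\sum_{i\le v}\binom{|A|}i$ distinct intersections with a given set $A$.

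### A.1 Proof of Proposition 1

Let $\hat m$ be optimal in one of the two stated senses.

**(i) Few models are small extensions of a given set.** Let $k\ge r$, $|a|\le k$ and $j=o(k)$. We claim that

$$\#\{m\in M:m\supseteq a,\ |m\setminus a|=j\}\le e^{o(k)}.\tag{A1}$$

Otherwise, along a subsequence and for some $\eta>0$, there is a collection $\mathcal A$ of $\lceil e^{\eta k}\rceil$ such models. Put $H=\log|\mathcal A|$ and draw $m$ uniformly from $\mathcal A$. Write $m\setminus a=\{i_1<\dots<i_j\}$, and define

$$w_\ell(m)=-\log P(i_\ell\mid i_1,\dots,i_{\ell-1}),\qquad\text{so that }\sum_\ell w_\ell(m)=H.$$

Given $m$, let

$$\mu=k\sum_{i\in a}g_i+\sum_{\ell=1}^j\sqrt{w_\ell(m)}\,g_{i_\ell}.$$

By (C1), the divergence of the law of $y$ from $N(k\sum_{i\in a}g_i,I)$ is at most $H/2$.

For a set $D$, let $W(m,D)$ be the sum of the $w_\ell(m)$ with $i_\ell\notin D$. Again by (C1),

$$B(\hat m)\ge K^{-1}\big(k^2|a\setminus\hat m|+W(m,\hat m)\big).$$

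Optimality in either sense gives $B(\hat m)=O_P(k)$. Hence $\hat m\supseteq a$ with probability tending to one. We now find a set $D$, computed from the data, with

$$|D|+W(m,D)=o_P(k).\tag{A2}$$

If $\hat m$ is risk optimal, then $R(\hat m)\le|a|+j+o_P(k)$, and $D=\hat m\setminus a$ satisfies (A2).

If $\hat m$ is loss optimal and the regressors are orthonormal, comparison with $L(m)$ gives

$$W(m,\hat m)+\sum_{i\in\hat m\setminus a}\zeta_i^2=o_P(k).$$

Take $D=\{i\in\hat m\setminus a:|z_i|>1\}$. Elements of $D\setminus m$ have $\zeta_i^2>1$, and $|z_i|\le1$ implies $\theta_i^2\le2+2\zeta_i^2$. Since $j=o(k)$, (A2) follows.

For a fixed set $D$, we count the $m\in\mathcal A$ with $W(m,D)\le\epsilon k$. Sort them by the set of positions $\ell$ at which $i_\ell\in D$ and by the values at those positions. There are at most $2^{j+|D|}$ classes, because the values are increasing.

Within a class, $\sum_me^{-W(m,D)}\le1$. Indeed, $e^{-W(m,D)}$ is the probability of obtaining $m$ when the prescribed values are imposed and the others are drawn successively from their conditional laws. The count is therefore at most $2^{j+|D|}e^{\epsilon k}$.

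By (A2), a list of $e^{o(k)}$ candidates contains $m$ with probability tending to one. Now (F3) gives $H\le H/2+o(k)$, a contradiction. This proves (A1).

**(ii) A prior under which the model must be identified.** Suppose that (G$_\kappa$) fails. Along a subsequence there are then $a$, $j$ and a fixed $\eta\in(0,1]$ such that

$$\log N(a,j)\ge\kappa j+\eta k,\qquad k=|a|+j+r.$$

Choose a collection $\mathcal A$ of $\lceil e^{\kappa j+\eta k}\rceil$ of these models, and put $\delta=\eta/2$. For $m\in\mathcal A$, draw $\mu$ from $N(0,\Sigma)$, where

$$\Sigma=(1+\delta)P_m+(1-\delta)(P_{a\cup m}-P_m).$$

We claim that there is a set $m^\circ$, computed from the data, such that

$$|m^\circ\triangle m|=o_P(k)\quad\text{uniformly in }m\in\mathcal A.\tag{A3}$$

*The risk optimal case.* We show the dependence on $\mu$ by writing $R(m',\mu)$ and $\Lambda(\mu)$, and put

$$\bar R(m')=\mathrm{tr}[(I-P_{m'})\Sigma]+|m'|.$$

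We have $\Lambda(\mu)\le k+\|\mu\|^2$, and $\|\mu\|^2\le3k$ with probability tending to one. Hence $|\hat m|\le5k$ with probability tending to one. Let $\bar m=\hat m$ on this last event and $\bar m=m$ otherwise. Then $[R(\bar m,\mu)-\Lambda(\mu)]/k$ tends to zero in probability and is bounded in $L^2$. Thus

$$ER(\bar m,\mu)\le E\Lambda(\mu)+o(k).\tag{A4}$$

Since $\Sigma\le2I$, we may generate the data as

$$\nu=\mu+\mu'/\sqrt2,\qquad y=\nu+\xi',$$

where $\mu$, $\mu'\sim N(0,\Sigma)$ and $\xi'\sim N(0,I-\Sigma/2)$ are independent. The vector $\tilde\mu=\sqrt{2/3}\,\nu$ has the same law as $\mu$, and

$$E[\mu\mu^T\mid\nu,\xi']=\tfrac23\tilde\mu\tilde\mu^T+\tfrac13\Sigma .$$

The risk is affine in $\mu\mu^T$, and $\bar m$ depends only on $y$ and the randomization. Therefore

$$ER(\bar m,\mu)=\tfrac23ER(\bar m,\tilde\mu)+\tfrac13E\bar R(\bar m)\ge\tfrac23E\Lambda(\mu)+\tfrac13E\bar R(\bar m).$$

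Together with (A4), this gives $E\bar R(\bar m)\le E\Lambda(\mu)+o(k)\le\bar R(m)+o(k)$.

On the other hand, $\Sigma-I=\delta(2P_m-I)-(1-\delta)(I-P_{a\cup m})$. So for every $m'\in M$,

$$\bar R(m')-\bar R(m)\ge\delta\,\mathrm{tr}[(I-P_{m'})P_m+(I-P_m)P_{m'}]\ge\frac\delta K|m\triangle m'|.$$

The last step uses two consequences of (C1): $P_m\ge\sum_{i\in m}g_ig_i^T$, and $\|(I-P_{m'})g_i\|^2\ge1/K$ for $i\notin m'$. Hence (A3) holds with $m^\circ=\hat m$.

*The loss optimal case.* Here the $\theta_i$ are independent $N(0,\tau_i)$ variables, with $\tau_i=1+\delta$ on $m$, $\tau_i=1-\delta$ on $a\setminus m$, and $\tau_i=0$ elsewhere. We have

$$L(\hat m)-L(m)=\sum_{i\in m\setminus\hat m}(2\theta_iz_i-z_i^2)-\sum_{i\in\hat m\setminus m}(2\theta_iz_i-z_i^2).$$

Given the data and the randomization, this difference is normal, possibly degenerate, with mean

$$\sum_{i\in m\triangle\hat m}\frac{|\tau_i-1|}{\tau_i+1}z_i^2\ \ge\ \frac\delta3\sum_{i\in m\triangle\hat m}z_i^2 .$$

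It is at least its mean with conditional probability at least $1/2$. Loss optimality therefore forces $\sum_{m\triangle\hat m}z_i^2=o_P(k)$. For $m^\circ=\{i\in\hat m:|z_i|>\epsilon\}$ we have

$$|m^\circ\triangle m|\le\epsilon^{-2}\sum_{i\in m\triangle\hat m}z_i^2+\#\{i\in m:|z_i|\le\epsilon\}.$$

The last term has mean at most $\epsilon k$. Letting $\epsilon\to0$ slowly proves (A3).

**(iii) The information bound.** Let $\epsilon_n\to0$, and consider the $m\in\mathcal A$ with $|m\triangle m^\circ|\le\epsilon_nk$. If there are any, then $|m^\circ|\le2k$, and there are $e^{o(k)}$ possibilities for $m\cap m^\circ$. By (A1), each of them has at most $e^{o(k)}$ extensions to such an $m$. Thus (A3) yields a list of $e^{o(k)}$ candidates that contains $m$ with probability tending to one.

Given $m$, the law of $y$ is $N(0,I+\Sigma)$. Its divergence from $N(0,I+P_a)$ is

$$\tfrac12\Big\{\mathrm{tr}[(I+P_a)^{-1}(I+\Sigma)]-n-\log\det(I+\Sigma)+\log\det(I+P_a)\Big\}.$$

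At $\delta=0$ this equals $\kappa\,\mathrm{tr}(P_{a\cup m}-P_a)\le\kappa j$. Introducing $\delta$ changes the trace and the log determinant by at most $\delta k$ each. So (F3) gives

$$\kappa j+\eta k\le\kappa j+\delta k+o(k),$$

which contradicts $\delta=\eta/2$. ∎

### A.2 Proof of Proposition 2

Put $s(m)=\lceil R(m)+r\rceil$ and

$$C_\alpha(m)=RSS(m)+\alpha|m|-\|\xi\|^2=B(m)+2\xi^T(I-P_m)\mu-\|P_m\xi\|^2+\alpha|m|.$$

**Lemma 1.** *Assume (C2), and suppose that $\log N(\emptyset,j)\le C(j+r)$ for a constant $C$ and all $j$. Fix $\alpha>0$. With probability tending to one, simultaneously for all $m\in M$,*
$$nFCV_\alpha(m)=\|\xi\|^2+C_\alpha(m)+O(\sqrt c)\,s(m).$$
*The same holds for $nCV(m)$ with $\alpha=2$.*

*Proof.* At most $e^{2Cs}$ models have $s(m)=s$. Apply (F1) with $x=(2C+1)s$, and sum over these models and over $s\ge r$. With probability tending to one, every $m$ then satisfies

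$$L(m)=O(s(m)),\qquad\sum_ip_{ii}(m)\xi_i^2=|m|+O(\sqrt c)\,s(m).$$

The residual vector is $\xi-v$, where $v=P_my-\mu$, and $\sum_ip_{ii}v_i^2\le cL(m)$. By the Cauchy–Schwarz inequality, $\sum_ip_{ii}e_i^2=|m|+O(\sqrt c)s(m)$. The weights in $FCV_\alpha$ are $1+\alpha p_{ii}(1+O(c))$, and those in CV have the same form with $\alpha=2$. ∎

On an exponential list, $C_2$ need not approximate the risk uniformly. The next lemma shows that the signal captured by any model is almost entirely captured by a submodel from a subexponential collection.

**Lemma 2.** *Assume (C1), (C3) and (G$_\lambda$), and fix $\epsilon\in(0,1)$. For large $n$ and any $\mu$, each $m\in M$ can be assigned a model $b\in M$ with $b\subseteq m$ and*
$$\|(P_m-P_b)\mu\|^2\le\epsilon^2s(m).\tag{A5}$$
*The models with $s(m)=s$ receive at most $e^{o(s)}$ different values of $b$, uniformly in $s\ge r$.*

*Proof.* Fix $s$ and an integer $T\ge18K^2/\epsilon^2$.

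Suppose that the models of dimension at most $s$ shatter a set $U$. One of them, say $m$, contains $U$, and by (C3) it has at least $2^{|U|}$ submodels in $M$. Thus $|U|\log2\le\log N(m,0)\le2\eta_ns$. By (F4), these models have at most $e^{o(s)}$ distinct intersections with any given set of at most $Ts$ elements.

For $b\in M$, let $A(b)$ consist of the $\min\{p,T\min(s,d)\}$ indices with the largest values of $|g_i^T(I-P_b)\mu|$, with ties broken in a fixed way. Given $m$ with $s(m)=s$, define

$$b_0=m\cap m_*,\qquad b_{t+1}=\text{the smallest model containing }b_t\cup(m\cap A(b_t)).$$

By (C3) these models exist and lie in $m$. Each is determined by its predecessor and the intersection of $m$ with a set of at most $Ts$ elements. Hence there are at most $e^{o(s)}$ possible sequences $(b_0,\dots,b_T)$.

Since $B(m)\le s$ and $B(m_*)\le s$, we have $\|P_m\mu-P_{m_*}\mu\|\le2\sqrt s$. By (C1), the coefficients of $P_m\mu$ on $m\setminus m_*$ have sum of squares at most $4Ks$. Deleting these terms shows that

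$$B(b_0)\le(\sqrt s+2\sqrt{Ks})^2\le9Ks.$$

The sequence $B(b_t)$ is nonincreasing, so some $t<T$ satisfies $B(b_t)-B(b_{t+1})\le9Ks/T$. Put $b=b_t$ and $u=(I-P_b)\mu$. By (C1),

$$\sum_{i\in m\cap A(b)}(g_i^Tu)^2\le\|P_{b_{t+1}}u\|^2\le9Ks/T .$$

Also $\sum_{i\in A(b)}(g_i^Tu)^2\le\|u\|^2\le9Ks$. Every term outside $A(b)$ is at most the average of the terms inside, and $|m|\le\min(s,d)$. Hence the sum over $m\setminus A(b)$ is at most $9Ks/T$ as well. Finally,

$$\|(P_m-P_b)\mu\|^2=\|P_mu\|^2\le K\sum_{i\in m}(g_i^Tu)^2\le18K^2s/T.\qquad∎$$

We now prove the proposition. Choose $0<x_0<1<x_1<\alpha$ with $\varphi(x_0)>\lambda$ and $\varphi(x_1)>\lambda$, and fix a small $\epsilon>0$. Constants in $O(\cdot)$ will not depend on $\epsilon$.

For $m\in M$, write $s=s(m)$, let $b$ be given by Lemma 2, and put $j=|m\setminus b|$. Then $|b|\le s$, $B(b)\le2s$ and $s(b)\le2s$. With probability tending to one, all $m$ satisfy

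$$\big|\|P_b\xi\|^2-|b|\big|\le\epsilon s,\qquad|\xi^T(I-P_b)\mu|\le\epsilon s,\tag{A6}$$

$$x_0j-\epsilon s\le\|(P_m-P_b)\xi\|^2\le x_1j+\epsilon s.\tag{A7}$$

Indeed, for a given $s$ there are $e^{o(s)}$ values of $b$, and for each of them (A6) fails with probability exponentially small in $s$. For given $b$ and $j\le s$ there are at most $e^{\lambda j+o(s)}$ models $m$, and (F2) absorbs the factor $e^{\lambda j}$. The resulting bounds have a sum over $s\ge r$ that tends to zero.

From (A5)–(A7) we obtain

$$C_\alpha(b)=R(b)+(\alpha-2)|b|+O(\epsilon s),$$

$$C_\alpha(m)-C_\alpha(b)=\alpha j-\|(P_m-P_b)y\|^2\ge(\alpha-x_1)j-O(\epsilon s).$$

Take $m=\tilde m$. Its submodel $b$ is a competitor, so Lemma 1 and the second display give $j=O(\epsilon s)$. Since $R(m)\le R(b)+j$, it follows that

$$R(\tilde m)\le C_\alpha(\tilde m)+O(\epsilon s),\qquad L(\tilde m)\le R(\tilde m)+O(\epsilon s).$$

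For the single model $m_*$, Chebyshev's inequality gives

$$C_\alpha(m_*)\le(\alpha-1)\Lambda+o_P(\Lambda+r),\qquad L(m_*)=\Lambda+o_P(\Lambda+r).$$

Comparing $\tilde m$ with $m_*$ by Lemma 1, we conclude that

$$\max\{R(\tilde m),L(\tilde m)\}+r\le(\alpha-1+O(\epsilon))(\Lambda+r).$$

It remains to bound the smallest loss from below. For any $m$ we have $s\le2(R(b)+j+r)$. If $6\epsilon<x_0$, then (A5)–(A7) give

$$L(m)+r\ge R(b)+x_0j+r-3\epsilon s\ge(1-6\epsilon)(\Lambda+r).$$

As $\epsilon$ is arbitrary, both assertions follow. When $\lambda<\kappa$ we may take $\alpha=2$, and Lemma 1 then covers CV as well. ∎

### A.3 Proof of Theorem 1

Proposition 1 shows that (a) implies (b), and that the existence of a loss optimal procedure implies (b) in the orthogonal case. Statement (c) implies both existence statements.

Under (b), Proposition 2 applies to $\alpha=2+1/\ell$ for every positive integer $\ell$. Choose increasing $n_\ell$ such that, for $n\ge n_\ell$ and all $\mu$, both ratios are at most $1+2/\ell$ with probability at least $1-1/\ell$. Then (c) holds with $\alpha_n=2+1/\ell$ for $n_\ell\le n<n_{\ell+1}$. ∎

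### A.4 Proof of Theorem 2

**The list.** Fix an integer $q\ge\max(10,8Q)$. For independent $\chi^2_h$ variables $X$ and $X'$, put $\gamma=h-E\min(X,X')$. By the central limit theorem, $\gamma\to\infty$ as $h\to\infty$. Fix an even $h$ with $\gamma\ge9$. For integers $k\to\infty$, put

$$r=k,\qquad u=hk,\qquad j=qu,\qquad x=2-\frac1q,\qquad x_1=x-\frac{\gamma}{2qh}.$$

Let $U$ consist of $k$ pairs of disjoint blocks, with $h$ regressors in each block. Choosing one block from each pair gives $2^k$ sets $S\subset U$ of size $u$. To each $S$ attach $\lceil e^{\varphi(x_1)j}\rceil$ sets $J$ of $j$ further regressors, all these sets being disjoint. The list consists of $U$ and all the models $S\cup J$.

Build each block and each $J$ from sine–cosine pairs at distinct Fourier frequencies. Let $k$ grow so slowly that $p\le n/2$. The regressors are orthonormal and $p_{ii}(m)=|m|/n$, so (C1) and (C2) hold. Since $\log|M|=O(k)$, Lemma 1 applies. Below, a set used as a subscript denotes the corresponding subvector.

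The number of sets $J$ is $e^{\lambda j+O(1)}$, where $\lambda=\varphi(x_1)+(\log2)/(qh)$. We have $x_1\ge3/2$, and $\varphi'\ge1/6$ on $[3/2,\infty)$. Since $\gamma/12>\log2$, it follows that $\lambda<\varphi(x)<\kappa$.

Choose $1<x_2<x_3<x$ with $\varphi(x_2)>\lambda$. As $\varphi(0.4)>\kappa$, (F2) shows that with probability tending to one

$$0.4j\le\|\zeta_J\|^2\le x_2j\quad\text{for all }J.\tag{A8}$$

We shall also use the identity

$$R(S\cup J)-R(U)=(x-1)j+\|\theta_{U\setminus S}\|^2-\|\theta_J\|^2.\tag{A9}$$

**Proof of (a).** Let $\hat\sigma^2$ be the residual mean square after fitting all $p$ regressors. Retain $U$ and those models $S\cup J$ for which $\|z_J\|^2\ge x_3j\hat\sigma^2$. Minimize FCV over the retained models.

Note that $\hat\sigma=1+O(\sqrt{\Lambda/n})+o_P(1)$. To prove uniformity it suffices to treat sequences of mean vectors with $\Lambda/k\to\infty$ or with $\Lambda=O(k)$.

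Suppose that $\Lambda/k\to\infty$. Union bounds give $\|P_m\xi\|^2=O_P(k)$ and $\xi^T(I-P_m)\mu=O_P(\sqrt{kB(m)})$, uniformly in $m$. Hence $L(m)$ and $nFCV(m)-\|\xi\|^2$ both equal $(1+o_P(1))R(m)$, uniformly in $m$. If $m_*=S\cup J$ is discarded, then $\|\theta_J\|^2=O_P(k+k\Lambda/n)=o_P(\Lambda)$, and (A9) gives $R(U)\le(1+o_P(1))\Lambda$. So a nearly best model is always retained, and the assertion follows.

Suppose that $\Lambda=O(k)$, so that $\hat\sigma\to1$ in probability. Fix $\epsilon\in(0,0.1)$ with $\sqrt{x_2}+\sqrt\epsilon<\sqrt{x_3}$. Let $\mathcal H$ consist of $U$ and the models with $\|\theta_J\|^2>\epsilon j$. The sets $J$ are disjoint and $B(m_*)=O(k)$, so $\mathcal H$ has a bounded number of elements. On $\mathcal H$, therefore, $L(m)$ and $nFCV(m)-\|\xi\|^2$ again equal $(1+o_P(1))R(m)$.

With probability tending to one, the following three statements hold.

- Every retained model lies in $\mathcal H$, by (A8).
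- The model $m_*$ is retained. Indeed, if $m_*=S\cup J$, then (A9) gives $\|\theta_J\|^2\ge(x-1)j$, and so $\|z_J\|^2\ge(x-o_P(1))j$.
- The loss is minimized in $\mathcal H$. Indeed, for $m\notin\mathcal H$,
$$L(m)-L(U)\ge0.4j-\epsilon j-\|\zeta_U\|^2\ge3u-2u-o_P(k).$$

This proves (a), including (1).

**Proof of (b).** Let $\mu=0$. Let $S'$ contain, from each pair, the block with the larger sum of squared noise coordinates. By the law of large numbers,

$$\|\zeta_{U\setminus S'}\|^2=u-\gamma k+o_P(k).$$

The noise on the sets $J$ is independent of $S'$. By (F2), the largest value of $\|\zeta_J\|^2$ among the sets attached to $S'$ is $x_1j+o_P(k)$. The corresponding model $m'$ satisfies

$$RSS(U)-RSS(m')=2(q-1)u+\tfrac12\gamma k+o_P(k).\tag{A10}$$

Since $|m'|-|U|=(q-1)u$, Lemma 1 shows that, with probability tending to one, neither CV nor FCV selects $U$. The model $U$ has risk $2u$ and loss $2u+o_P(k)$. By (A8), every other model has risk and loss at least $0.4qu$. As $r\le u$, both ratios exceed $q/8\ge Q$ with probability tending to one.

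**Proof of (c).** Fix a model $m=S\cup J$. For a penalized criterion, choose it to have the largest penalty among the models other than $U$. Let $\mu$ lie in the span of the regressors in $J$, with

$$\|\mu\|^2=(q-1)u+\tfrac14\gamma k.$$

Up to $o_P(k)$, the risk and the loss equal $(q+1)u$ for $m$ and $(q+1)u+\gamma k/4$ for $U$. By (A8), they are at least $(q+3)u$ for every other model. An optimal procedure must therefore select $m$ with probability tending to one.

However,

$$RSS(U)-RSS(m)=2(q-1)u+\tfrac14\gamma k+o_P(k).$$

Relation (A10) remains true when the single set $J$ is excluded from the search for $m'$. So with probability tending to one, another model of the same dimension has a smaller residual sum of squares and no larger penalty. Neither kind of procedure then selects $m$. ∎
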